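Claude

*Autonomous unpublished manuscript*

UDC 519.21

# FIRST PASSAGE OF THE STOCHASTIC APPROXIMATION PROCEDURE THROUGH A ROOT OF THE REGRESSION EQUATION

We study the first time $\tau$ at which a scalar continuous stochastic approximation procedure with gain $a/t$ passes exactly through a root of the averaged regression function. The regression function is smooth and is switched by a uniformly ergodic jump Markov process with bounded intensity. The procedure starts between an attracting root with slope $-c$ and an adjacent repelling root with slope $c_*$. The noise is nondegenerate at both roots, and $b=ac-1/2>0$. The Ornstein–Uhlenbeck limit predicts a tail of order $T^{-b}$ for $\tau$ and a Rayleigh law for the normed procedure conditioned on $\tau>T$. We prove this prediction when $2c_*>c$. When $2c_*\le c$ and the repelling root is accessible to the procedure, the predicted tail is wrong. It is asymptotic to a positive multiple of $T^{-b}\log T$ if $2c_*=c$, and of $T^{-2bc_*/c}$ if $2c_*<c$. In the last case the conditional limit is a heavy-tailed quasi-stationary distribution of the Ornstein–Uhlenbeck process, although the initial point is deterministic.

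*Key words:* stochastic approximation procedure, Markov process, Ornstein–Uhlenbeck process, first passage time, quasi-stationary distribution.

## 1. Introduction

Asymptotic normality of stochastic approximation is treated in [10] and, for Markov noise in discrete time, in [6]. For the continuous procedure whose regression function is switched by a Markov process, Chabanyuk, Khimka and Chernovol [3] obtained an Ornstein–Uhlenbeck limit by the singular perturbation method of [8]. The trajectories of that procedure are continuous, so it can pass exactly through the root it is looking for. We ask how long this takes, and whether the limit process gives the right answer.

The closest results concern linear recursions. The position of the elephant random walk, divided by time, is a linear procedure. Bertoin [2] found return time tails of order $n^{-b}$ for it in the diffusive regime, and the other regimes are studied in [5] and [12]. First passage asymptotics are known for sums of independent, differently distributed variables [4], which include linear procedures with additive independent noise, and for sums of functions of a Markov chain [7]. We have found no such result for a nonlinear procedure with Markov noise.

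Nonlinearity brings in repelling roots. Under suitable noise conditions they are avoided with probability one [11], and for small-noise diffusions long stays near them have polynomially small probability [1]. We show that such stays can determine the tail of the passage time, and we find exactly when they do. The conditional laws that then appear were obtained by Lladser and San Martín [9] for the Ornstein–Uhlenbeck process with a heavy-tailed initial density. Here the procedure produces the heavy tail itself.

We use the perturbed test functions of [3, 8] and, as in [4, 7], approximate martingales stopped at the boundary. Section 2 states the problem and section 3 the theorem. Section 4 establishes the properties of the stopped procedure and derives the theorem from them.

## 2. Problem formulation

Let $x(t)$ be a uniformly ergodic jump Markov process in $(X,\mathbf X)$ with generator
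$$\mathbf Q\varphi(x)=q(x)\int_X P(x,dx')[\varphi(x')-\varphi(x)],\qquad \sup_x q(x)<\infty .$$
Its initial distribution is arbitrary and its stationary distribution is $\pi$. Put $\Pi\varphi=\int\varphi\,d\pi$. The potential $\mathbf R=\int_0^\infty(e^{t\mathbf Q}-\Pi)\,dt$ is bounded in the supremum norm, and $\mathbf{QR}=\Pi-I$, $\Pi\mathbf R=0$. It equals $-\mathbf R_0$ in the notation of [3].

For fixed $a,\varepsilon,t_0>0$ the procedure is
$$\frac{du^\varepsilon(t)}{dt}=\frac at\,C\big(u^\varepsilon(t),x(t/\varepsilon^2)\big),\qquad u^\varepsilon(t_0)=u_0\in(0,u_*),\tag{1}$$
and the normed procedure is $v^\varepsilon(t)=\sqrt t\,u^\varepsilon(t)/\varepsilon$. The function $C(u,x)$ is measurable and four times continuously differentiable in $u$. It is bounded on $[0,u_*]\times X$ together with these derivatives. Put
$$C(u)=\Pi C(u,\cdot),\qquad \rho^2(u)=2\Pi\big[C(u,\cdot)\,\mathbf RC(u,\cdot)\big].$$
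We assume that $0$ and $u_*$ are consecutive roots:
$$C(0)=C(u_*)=0,\qquad C(u)<0\quad(0<u<u_*).$$
The case $C(u)>0$ reduces to this one by reflection. The object of study is
$$\tau=\inf\{t\ge t_0:\ C(u^\varepsilon(t))=0\}.$$
We use the notation
$$c=-C'(0),\quad c_*=C'(u_*),\quad b=ac-\tfrac12,\quad \eta=\frac{2c_*}{c},\quad \sigma_0^2=\frac{a^2\rho^2(0)}{2b}.$$

**Remark 2.1.** The limit process $\zeta$ of [3] has generator $t^{-1}b(\sigma_0^2\varphi''-v\varphi')$. Thus $t^b\zeta(t)$ is a Wiener process with clock $\sigma_0^2t^{2b}$. By the reflection principle, from a fixed positive initial point $\zeta$ avoids zero up to time $T$ with probability of order $T^{-b}$. Its conditional law converges to the Rayleigh law.

## 3. First passage asymptotics

For $b>0$ and $\rho^2(0)>0$, let $n$ be the density of $N(0,\sigma_0^2)$. Define probability densities on $(0,\infty)$ by
$$h_\eta(v)=\frac{v}{\sigma_0^2}e^{-v^2/2\sigma_0^2}\qquad(\eta\ge1),$$
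$$h_\eta(v)=\frac1{Z_\eta}\int_0^\infty\frac{n(v-w)-n(v+w)}{w^{1+\eta}}\,dw\qquad(0<\eta<1),$$
where $Z_\eta$ is the normalizing constant.

**Theorem 1.** *In the setting of section 2, assume*

*D1: $\rho^2(0)>0$ and $\rho^2(u_*)>0$;*

*D2: $c>0$ and $c_*>0$;*

*D3: $b>0$.*

*If $\eta\le1$, assume also*

*D4: $\pi\{x:C(u,x)>0\}>0$ for every $u\in[u_0,u_*)$.*

*Then there is $\Lambda\in(0,\infty)$, depending on the model, $\varepsilon$ and the initial data, such that as $T\to\infty$*
$$\mathbf P(\tau>T)\sim\begin{cases}\Lambda T^{-b},&\eta>1,\\ \Lambda T^{-b}\log T,&\eta=1,\\ \Lambda T^{-b\eta},&\eta<1.\end{cases}\tag{2}$$
*The law of $v^\varepsilon(T)$ given $\tau>T$ converges weakly to the law with density $h_\eta$.*

**Remark 3.1.** For $\eta<1$ the density $h_\eta$ decays like $v^{-1-\eta}$. It is quasi-stationary, with rate $b\eta$, for the Ornstein–Uhlenbeck process killed at zero [9]. So the exponent and the conditional law can be changed by altering $C$ only near $u_*$, which leaves the limit process of [3] unchanged.

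**Remark 3.2.** Suppose that $C(u)<0$ on $(0,\bar u]$, that $u_0\le\bar u$, and that $C(\bar u,x)\le0$ for all $x$. If $\rho^2(0)>0$ and $b>0$, the conclusions for $\eta>1$ hold whatever $C$ is beyond $\bar u$, and no second root is needed. Indeed, the procedure cannot cross $\bar u$. We may therefore redefine $C$ beyond $\bar u$ so that it equals $c(u-u_*)+C(0,x)$ near a new adjacent root $u_*$, and apply the theorem. For a finite irreducible chain, such a barrier exists in $[u_0,u_*)$ exactly when D4 fails.

**Remark 3.3.** The standard double well is critical. Let $C(u,x)=u-u^3+x$, where $x(t)=\pm1$ is a symmetric two-state process, and let $0<u_0<1$. After reflection, $c=2$ and $c_*=1$. Hence $\mathbf P(\tau>T)\sim\Lambda T^{1/2-2a}\log T$ for every $a>1/4$.

## 4. Stopped procedure properties

Rescaling time by $\varepsilon^2$ gives (1) with $\varepsilon=1$ and another initial time, so we take $\varepsilon=1$. Put
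$$F=aC(u,x),\quad \bar F=\Pi F,\quad D=\Pi(F\,\mathbf RF),\quad D_0=D(0),\quad D_*=D(u_*),$$
$$\alpha=ac=b+\tfrac12,\quad \lambda=ac_*,\quad \beta=\lambda+\tfrac12,\quad \gamma=2\beta/\eta>\alpha .$$
With $g=\mathbf RF$ we have $2D=\Pi(\mathbf Qg^2-2g\mathbf Qg)\ge0$. Also $D_0=b\sigma_0^2>0$ and $D_*>0$.

The $C^3$ change of variable
$$u\mapsto u\exp\int_0^u\Big(-\frac{\alpha}{\bar F(r)}-\frac1r\Big)dr$$
linearizes $\bar F$ near $0$, and a similar one does so near $u_*$. Join them into a $C^3$ diffeomorphism of $[0,u_*]$ with derivative $1$ at both ends. This preserves $\tau$, the signs of $F$, the constants above and the assertion of the theorem. We may thus assume that $F$ has two bounded derivatives in $u$ and that
$$\bar F(u)=-\alpha u\ \text{ near }0,\qquad \bar F(u)=-\lambda(u_*-u)\ \text{ near }u_* .$$
We call these two neighbourhoods the linear zones. Write
$$v=\sqrt t\,u,\qquad y=\sqrt t\,(u_*-u),\qquad \langle f\rangle_t=\mathbf E\big[f(t,u(t));\,\tau>t\big],$$
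$$\mathbf A=t\partial_t+\bar F\partial_u+t^{-1}D\,\partial_u^2 .$$
In the respective linear zones,
$$\mathbf Ag(v)=D(u)g''-bvg',\qquad \mathbf Ag(y)=D(u)g''+\beta yg' .$$

Constants $K$ may change from line to line and may depend on fixed auxiliary functions. They do not depend on $s,t,T$ or the initial data. All times in the estimates exceed $t_0$ and a large constant $t_1$, which is also independent of the initial data.

Write $f\prec W$ if
$$t^{i-j/2}|\partial_t^i\partial_u^jf|\le KW,\qquad 0\le i\le1,\quad 0\le j\le3 .$$
A positive function $W(t,u)$ is a *weight* if $W\prec W$ and $|\bar FW_u|\le KW$. Then $|\mathbf AW|\le KW$, and $t^rW$ is a weight for each real $r$.

**Lemma 2.** *Let $W$ be a weight and $s\le T$.*

*(a) If $\mathbf AW\le S$ with $S\ge0$, then*
$$\langle W\rangle_T\le K\Big(\langle W\rangle_s+\int_s^T\langle S\rangle_t\frac{dt}t\Big).$$

*(b) If $f\prec W$, and $|f|\le Kt^{-1/2}W$ at $u=0$ and $u=u_*$, then*
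$$\Big|\langle f\rangle_T-\langle f\rangle_s-\int_s^T\langle\mathbf Af\rangle_t\frac{dt}t\Big|\le Ks^{-1/2}\sup_{s\le t\le T}\langle W\rangle_t .$$

*Proof.* The process $(t,u(t),x(t))$ has generator $\mathbf L=\partial_t+t^{-1}F\partial_u+\mathbf Q$. For $f\prec W$ put
$$f^\sharp=f+t^{-1}f_u\,\mathbf RF+t^{-2}f_{uu}\,\mathbf R(F\,\mathbf RF).$$
Since $\mathbf{QR}=\Pi-I$,
$$t\mathbf Lf^\sharp-\mathbf Af=t^{-1}Ff_u\mathbf RF_u+t\partial_t(f^\sharp-f)+t^{-2}F\,\partial_u\big[f_{uu}\mathbf R(F\,\mathbf RF)\big].$$
Therefore
$$|f^\sharp-f|+|t\mathbf Lf^\sharp-\mathbf Af|\le Kt^{-1/2}W.\tag{3}$$
Evaluate $f^\sharp$ and $\mathbf Lf^\sharp$ along the process. Dynkin's formula gives
$$\langle f^\sharp\rangle_T+\mathbf E[f^\sharp(\tau);\,s<\tau\le T]=\langle f^\sharp\rangle_s+\int_s^T\langle\mathbf Lf^\sharp\rangle_t\,dt.\tag{4}$$

For (a), take $f=W$. By (3), $W/2\le W^\sharp\le2W$. Drop the boundary term in (4) and apply Gronwall's inequality with the integrable coefficient $Kt^{-3/2}$.

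For (b), first apply (4) to the weight $t^{-1/2}W$. This gives
$$\mathbf E[\tau^{-1/2}W(\tau,u(\tau));\,s<\tau\le T]\le Ks^{-1/2}\sup_{s\le t\le T}\langle W\rangle_t .$$
This bounds the boundary term for $f$, and (3) bounds the other errors. □

**Lemma 3.** *For every $s_0$, the procedure reaches the curve $v=1$ at a time in $[s_0,\tau)$ with positive probability. Under D4 the same holds for the curve $y=1$.*

*Proof.* Let $q_0>\sup q$ and $P_0=I+\mathbf Q/q_0$, so that $e^{r\mathbf Q}=e^{-q_0r}\sum_j(q_0r)^jP_0^j/j!$. Positivity of $e^{r\mathbf Q}1_\Gamma(x)$ thus does not depend on $r>0$. By ergodicity it holds whenever $\pi(\Gamma)>0$. With positive probability the switching process therefore enters $\Gamma$ as quickly as we wish and stays there for any prescribed time.

If $\pi\{F(u,\cdot)>0\}>0$, then $F$ has a positive lower bound on $I\times\Gamma$ for some neighbourhood $I$ of $u$ and some $\Gamma$ with $\pi(\Gamma)>0$. Since $\int^\infty dt/t=\infty$, the procedure can be driven to the right end of $I$ with positive probability, with an arbitrarily small initial displacement. By compactness it can be driven to the right across any closed interval on which this condition holds. The same argument applies to leftward motion.

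Both directions are available near the two roots, because there $F(u,\cdot)$ takes both signs on sets of positive measure by D1. Leftward motion is available everywhere, because $\bar F<0$ inside the interval. Under D4, rightward motion is available on $[u_0,u_*]$.

Bring the procedure near the required root and move it back and forth between two fixed points there. Its speed is bounded, so after finitely many trips the time exceeds $s_0$ and the normed distance to the root exceeds $1$. Then drive it towards the root. It meets the curve first. □

We next describe the procedure near the repelling root. Put
$$\theta=\tfrac12\min(1,\eta),\qquad k=2+2\theta/\eta .$$
Choose $\mu\in(2\beta,k\beta)$ and $N>2\mu$. Choose $M$ with $kMD_*>\mu$ and $2MD_0>b+1$. Define
$$\Psi=(1+My^2)^{-k/2}\big(1+y^2/\sqrt t\big)^{-N},\qquad m(t)=t^{2\beta}\langle\Psi\rangle_t .$$
The function $\Psi$ is a weight. It satisfies $\Psi\ge K^{-1}(1+y)^{-k-2N}$, and it is comparable to $(1+y)^{-k}$ for $y\le t^{1/4}$.

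**Lemma 4.** *For $t\ge s$ we have $m(t)\le K(1+m(s))$. There is $p\ge0$ such that*
$$t^{2\beta}\langle g(y)\rangle_t\to p\int_0^\infty y\,g(y)\,dy,\qquad t\to\infty,\tag{5}$$
*for every continuous $g$ with compact support in $(0,\infty)$. Under D4, $p>0$.*

*Proof.* Let $\mathbf A_*=D_*\partial_y^2+\beta y\partial_y$. The function $H(y)=ye^{-\beta y^2/2D_*}$ satisfies $\mathbf A_*H=-2\beta H$. Every odd Schwartz function $g(y)$ meets the hypotheses of Lemma 2(b) with the weight $\Psi$. It also satisfies
$$|\mathbf Ag-\mathbf A_*g|\le Kt^{-1/2}\Psi,\tag{6}$$
because $|D(u)-D_*|\le Kt^{-1/2}y$, and $y\ge\sqrt t/K$ outside the linear zone.

Let $\Psi_1=(1+My^2)^{-k/2}$. In the linear zone the operator $t\partial_t+\bar F\partial_u$ multiplies $y^2/\sqrt t$ by $2\beta-\frac12>0$, so its contribution from the second factor of $\Psi$ is nonpositive. The first two $y$-derivatives of that factor, divided by the factor, are $O(t^{-1/4})$. Hence
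$$\mathbf A\Psi/\Psi\le\mathbf A_*\Psi_1/\Psi_1+Kt^{-1/4}.$$
The ratio $\mathbf A_*\Psi_1/\Psi_1$ equals $-kMD_*$ at zero and tends to $-k\beta$ at infinity. Both values are less than $-\mu$, and $H$ is bounded below on compact subsets of $(0,\infty)$. Outside the linear zone $\Psi\le Kt^{-N/2}$. Consequently, everywhere,
$$\mathbf A\Psi\le-\mu\Psi+KH+Kt^{-N/2}.$$

Put $m_0(t)=t^{2\beta}\langle H\rangle_t\le Km(t)$. Apply Lemma 2(a) to $t^\mu\Psi$, and Lemma 2(b) with (6) to $t^{2\beta}H$. We obtain
$$m(T)\le K\Big(1+m(s)+\sup_{[s,T]}m_0\Big),\qquad |m_0(T)-m_0(s)|\le Ks^{-1/2}\sup_{[s,T]}m .$$
For large $t_1$ these inequalities give the bound on $m$. They also show that $m_0(t)$ has a finite limit, with
$$|m_0(\infty)-m_0(s)|\le Ks^{-1/2}(1+m(s)).$$

If the procedure starts at time $s$ on the curve $y=1$, then $m_0(s)=s^{2\beta}H(1)$ and $m(s)\le s^{2\beta}$. So $m_0(\infty)>0$ for all large $s$, whatever the state of the switching process. Under D4, Lemma 3, the strong Markov property and Fatou's lemma give $m_0(\infty)>0$ for the original initial data.

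By the bound on $m$, it suffices to prove (5) for smooth $g$. Extend $g$ as an odd function and put $U_r=e^{r\mathbf A_*}g$. Explicitly, for $r>0$,
$$U_r(y)=e^{-\beta r}\int_0^\infty g(w)\big[n_r(y-e^{-\beta r}w)-n_r(y+e^{-\beta r}w)\big]dw,$$
where $n_r$ is the centred normal density with variance $D_*(1-e^{-2\beta r})/\beta$. The functions $U_r$ are odd and are bounded in Schwartz space for bounded $r\ge0$. Fix $r$, put $s=Te^{-r}$, and apply Lemma 2(b) and (6) to $U_{\log(T/t)}(y)$. This gives
$$T^{2\beta}\langle g\rangle_T=s^{2\beta}\langle e^{2\beta r}U_r\rangle_s+o(1),\qquad T\to\infty .$$
As $r\to\infty$,
$$e^{2\beta r}U_r(y)\to-2n_\infty'(y)\int_0^\infty wg(w)\,dw,$$
uniformly even after multiplication by any power of $1+y$. The function $-2n_\infty'$ is a positive multiple of $H$. Since $m$ is bounded, letting $T\to\infty$ and then $r\to\infty$ proves (5), with $p$ a positive multiple of $m_0(\infty)$. □

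To connect the two roots, let $\psi$ solve $\bar F\psi'=-\alpha\psi$ on $[0,u_*)$ with $\psi(u)=u$ near zero. Then $\psi(u)=\kappa(u_*-u)^{-2/\eta}$ near $u_*$, with $\kappa>0$. The function
$$\xi=t^\alpha\psi(u)$$
is annihilated by $t\partial_t+\bar F\partial_u$. In the two linear zones it equals $t^bv$ and $\kappa t^\gamma y^{-2/\eta}$ respectively. Everywhere $\xi\ge t^bv/K$.

Let $\chi(y)$ be smooth and nondecreasing, equal to $0$ for $y\le1$ and to $1$ for $y\ge2$. For a terminal time $T$ and $t\le T$, put
$$z=T^b,\qquad \Theta(r)=\frac{rz}{r+z},\qquad W=\Theta\big(t^b+\chi\xi+(1-\chi)t^\gamma\big),$$
$$\omega(t)=\min\big(t^{\gamma(1-\eta)},\ z^{1-\theta}t^{\gamma(\theta-\eta)}\big).$$
Let $\ell$ equal $1$, $\log z$ or $z^{1-\eta}$ according as $\eta>1$, $\eta=1$ or $\eta<1$. Splitting at $t^\gamma=z$ shows that
$$\sup_{t\ge1}\omega(t)+\int_1^\infty\omega(t)\frac{dt}t\le K\ell .\tag{7}$$

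We use the test functions
$$f(t,u)=z\,\chi(y)\,\Phi(\nu,w),\qquad \nu=t/T,\quad w=\xi/z,\tag{8}$$
of two kinds:

1. $\Phi=w/(1+w)$, so that $f=\chi\Theta(\xi)$.
2. $\Phi=\mathbf E\,\varphi\big(w+\sigma_0\sqrt{1-\nu^{2b}}\,\mathcal N\big)$, where $\mathcal N$ is standard normal and $\varphi$ is odd and smooth with compactly supported derivative. Here $\nu\Phi_\nu=-D_0\nu^{2b}\Phi_{ww}$.

**Lemma 5.** *For $y\le t^{1/4}$,*
$$|\mathbf Af|\le Ky^{-2}\min(\xi,z)\,1_{\{y\ge1\}}.\tag{9}$$
*The function $I(t)=\langle\mathbf Af\cdot1_{\{y\le t^{1/4}\}}\rangle_t$ satisfies $|I(t)|\le Km(t)\omega(t)$. For $s\le T'\le T$,*
$$\langle f\rangle_{T'}-\langle f\rangle_s-\int_s^{T'}I(t)\frac{dt}t\le Ks^{-1/2}\sup_{s\le t\le T}\langle W\rangle_t .\tag{10}$$
*For the second kind, (10) also holds for the absolute value of its left side.*

*Proof.* For $1\le j\le3$,
$$t^{-j/2}|\partial_u^j\xi|\le\begin{cases}Kt^b,&u\le u_*/2,\\ K\xi y^{-j},&u\ge u_*/2.\end{cases}$$
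Also $\xi$ is comparable to $t^\gamma$ for $1\le y\le2$, and $|r^j\Theta^{(j)}(r)|\le K\Theta(r)$ for $j\le4$. Hence $W$ is a weight, uniformly in $T$. It is comparable to $t^b+J$, where
$$J=\chi\Theta(\xi)+(1-\chi)\min(t^\gamma,z).$$
For both kinds, $\Phi(\nu,0)=0$ and $|(\nu\partial_\nu)^i\partial_w^j\Phi|\le K(1+w)^{-j}$ for $i\le1$, $j\le4$. The chain rule gives $f\prec W$, and $f$ vanishes at both roots.

For $y\ge2$,
$$\mathbf Af=z\nu\Phi_\nu+z\nu^{2b}D\psi'^2\Phi_{ww}+t^{-1}D\xi_{uu}\Phi_w .\tag{11}$$

First let $u\ge u_*/2$. Then $K^{-1}\le\psi'\le K\psi/(u_*-u)$, so
$$\nu^{2b}\le K\nu^{2b}\psi'^2\le Kw^2y^{-2}.$$
Each term of (11) is thus at most $Ky^{-2}\min(\xi,z)$ in absolute value. The terms containing derivatives of $\chi$ are supported in $1\le y\le2$ and obey the same bound. This proves (9), and gives $|\mathbf Af|\le Kt^{-1/2}W$ for $y>t^{1/4}$ in this half of the interval.

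Now let $u\le u_*/2$. The last term of (11) is $O(t^{b-1/2})$. For the first kind, the sum of the other two terms is nonpositive. For the second kind it equals $z\nu^{2b}(D\psi'^2-D_0)\Phi_{ww}$. Since $|D\psi'^2-D_0|\le K\psi$, its absolute value is at most $Kt^{b-1/2}w|\Phi_{ww}|\le Kt^{-1/2}W$. Lemma 2(b) now gives (10) and its two-sided form.

Finally, $\min(\xi,z)\le\xi^\theta z^{1-\theta}$ and $\min(\xi,z)\le\xi$. By (9), for $y\le t^{1/4}$,
$$|\mathbf Af|\le K\min(t^\gamma,z^{1-\theta}t^{\gamma\theta})\Psi .$$
Since $2\beta=\gamma\eta$, this is the required bound on $I$. □

**Lemma 6.** *For $s\le T$,*
$$\sup_{s\le t\le T}\langle W\rangle_t\le K\big(\langle W\rangle_s+(1+m(s))\ell\big).$$
*In particular, for fixed initial data, $\mathbf P(\tau>T)=O(\ell/z)$.*

*Proof.* All suprema below are over $[s,T]$. Consider the weight $\Psi_0=(1+Mv^2)^{-1}$. The choice of $M$ gives $\mathbf A\Psi_0\le-(b+1)\Psi_0$ for small $v$, and $\mathbf A\Psi_0$ is bounded. Since $t^b\le\min(t^\gamma,z)$, we obtain
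$$\mathbf A\Psi_0+(b+1)\Psi_0\le K\min(v,1)\le Kt^{-b}J .$$
Lemma 2(a), applied to $t^{b+1}\Psi_0$, gives
$$t^b\langle\Psi_0\rangle_t\le K\big(\langle W\rangle_s+\sup\langle J\rangle\big).$$
We have $1\le K(\Psi_0+\min(v,1))$, so $W\le K(t^b\Psi_0+J)$. Therefore
$$\sup\langle W\rangle\le K\big(\langle W\rangle_s+\sup\langle J\rangle\big).$$

The second summand of $J$ has expectation at most $Km(t)\omega(t)$. The first is the test function of the first kind. By (7), (10) and Lemma 4,
$$\sup\langle J\rangle\le K\langle W\rangle_s+K(1+m(s))\ell+Ks^{-1/2}\sup\langle W\rangle .$$
The last term is absorbed if $t_1$ is large. For the final assertion, note that $W\le Ks^\gamma$ at time $s$ and $W\ge z/2$ at time $T$. □

**Proof of theorem.**

*Step 1. Limits for test functions.* Fix the initial data. In this step and the next, $O$-terms may depend on them. Take $f$ of the second kind and write $\Phi_0=\Phi(0,\cdot)$. Put $\tilde v=\sqrt t\,\psi(u)$, so that $f=z\chi\varphi(\tilde v)$ at time $T$. Removing $\chi$ changes $\langle f\rangle_T$ by $O(zT^{-2\beta})$. This is $o(\ell)$, because $2\beta>b\min(1,\eta)$.

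Apply Lemma 6 at one fixed time, and Lemma 5 at any later time $s$. This gives
$$z\langle\varphi(\tilde v)\rangle_T=\langle f\rangle_s+\int_s^TI(t)\frac{dt}t+O(s^{-1/2}\ell)+o(\ell).\tag{12}$$
We let $T\to\infty$ and then $s\to\infty$. For fixed $s$,
$$\langle f\rangle_s\to\Phi_0'(0)\langle\chi\xi\rangle_s .$$

*Case $\eta>1$.* The integral in (12) is $O(s^{\gamma(1-\eta)})$. Choosing $\varphi$ with $\Phi_0'(0)\ne0$, we see that $\langle\chi\xi\rangle_s$ has a finite limit $V\ge0$. Then, for every $\varphi$,
$$z\langle\varphi(\tilde v)\rangle_T\to V\Phi_0'(0).\tag{13}$$

In the two remaining cases $\langle f\rangle_s=o(\ell)$, and only the integral matters. Put $r=t^\gamma/z$. For $y\le t^{1/4}$,
$$z^{-1}\mathbf Af=\beta y\chi'\Phi+D(u)\,\partial_y^2(\chi\Phi)+\chi\nu\Phi_\nu,\qquad \Phi=\Phi(\nu,\kappa ry^{-2/\eta}).\tag{14}$$
If $r$ stays bounded as $T\to\infty$, then $\nu\to0$, because $\gamma>b$. By (9), the expression (14) is at most $Kry^{-2-2/\eta}$ in absolute value. Since $2+2/\eta>k$, the bound on $m$ controls large $y$. We may therefore use (5) for locally uniform limits of (14), and of (14) divided by $r$. In these limits the second-derivative term contributes nothing, since integration by parts gives $\int_0^\infty y\,\partial_y^2(\chi\Phi)\,dy=0$.

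*Case $\eta=1$.* Here $2\beta=\gamma$. As $t\to\infty$ and $r\to0$, we have $\Phi/r\to\kappa\Phi_0'(0)y^{-2}$ with two derivatives, and $\nu\Phi_\nu/r\to0$, locally uniformly in $y>0$. Hence
$$I(t)\to p\beta\kappa\Phi_0'(0)\int\chi'\,dy=p\beta\kappa\Phi_0'(0).$$
For fixed $R$, the range $R\le t^\gamma\le z/R$ has logarithmic length $\gamma^{-1}\log z+O(1)$. By the bound on $I$, the rest of the integral in (12) is bounded as $T\to\infty$. Letting $R\to\infty$, we get
$$\frac z\ell\langle\varphi(\tilde v)\rangle_T\to\frac{p\kappa}2\,\Phi_0'(0).\tag{15}$$

*Case $\eta<1$.* For fixed $r$,
$$\frac{I(t)}\ell\to p\beta r^{-\eta}\int y^2\chi'(y)\,\Phi_0(\kappa ry^{-2/\eta})\,dy .$$
The left side is $O(\min(r^{1-\eta},r^{\theta-\eta}))$, which is integrable against $dt/t=dr/(\gamma r)$. Dominated convergence and the substitution $w=\kappa ry^{-2/\eta}$ give
$$\frac z\ell\langle\varphi(\tilde v)\rangle_T\to\frac{p\eta\kappa^\eta}2\int_0^\infty\Phi_0(w)\,w^{-1-\eta}\,dw .\tag{16}$$

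Finally,
$$\Phi_0(w)=\int_0^\infty\varphi(v)[n(v-w)-n(v+w)]\,dv,\qquad \Phi_0'(0)=\frac2{\sigma_0^2}\int_0^\infty\varphi(v)\,v\,n(v)\,dv .$$
So (13), (15) and (16) all have the form
$$\frac z\ell\langle\varphi(\tilde v)\rangle_T\to\Lambda_0\int_0^\infty\varphi\,h_\eta\,dv,\tag{17}$$
where $\Lambda_0\ge0$ does not depend on $\varphi$.

*Step 2. No mass is lost at zero.* Formula (17) applies to every smooth $\varphi$ on $(0,\infty)$ that vanishes near zero and is constant near infinity. Hence
$$\liminf_{T\to\infty}\frac z\ell\,\mathbf P(\tau>T)\ge\Lambda_0 .$$

For $0<\delta<1/2$, take a smooth $g$ on $[0,\infty)$ with $g(0)=0$ and $g=0$ on $[2,\infty)$, such that
$$|g|+|g'|\le K,\qquad g''\le K-\delta^{-1}1_{\{v\le\delta\}},$$
with $K$ independent of $\delta$. For example, take $\delta G(v/\delta)$ times a fixed cutoff equal to $1$ on $[0,1]$. Here $G$ is smooth and concave, $G(0)=0$, $G''=-1$ on $[0,1]$, and $G$ is constant on $[2,\infty)$.

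For large $t$ we have $\mathbf Ag(v)\le K-\frac{D_0}{2\delta}1_{\{v\le\delta\}}$. Lemma 2(b) with the weight $1$ gives
$$\int_{T/2}^T\mathbf P\big(v(t)\le\delta,\ \tau>t\big)\frac{dt}t\le(K\delta+K_\delta T^{-1/2})\,\mathbf P(\tau>T/2).$$

Let $0<\epsilon<1/2$. By monotonicity, $\mathbf P(\tau>T)$ is at most the average of $\mathbf P(\tau>t)$ over $[(1-\epsilon)T,T]$ with respect to $dt/t$. Estimate the part with $v>\delta$ by (17), and the part with $v\le\delta$ by the last inequality and Lemma 6. Since $\ell/z$ varies regularly in $T$ with index $-b\min(1,\eta)$,
$$\limsup_{T\to\infty}\frac z\ell\,\mathbf P(\tau>T)\le\Lambda_0(1-\epsilon)^{-b}+O(\delta/\epsilon).$$
Letting $\delta\to0$ and then $\epsilon\to0$ yields
$$\frac z\ell\,\mathbf P(\tau>T)\to\Lambda_0 .\tag{18}$$

*Step 3. The constant is positive.* For $\eta\le1$ this follows from (15), (16) and Lemma 4.

Let $\eta>1$, and start the procedure at time $s$ on the curve $v=1$. Then $\xi=s^b$, $W\le2s^b$ and $m(s)\le K$. Fix a nonzero $\varphi$ with $0\le\varphi\le1$ on $(0,\infty)$, so that $\Phi_0'(0)>0$. Lemmas 5 and 6 give
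$$\liminf_{T\to\infty}T^b\,\mathbf P(\tau>T)\ge\Phi_0'(0)s^b-K\big(s^{b-1/2}+s^{\gamma(1-\eta)}\big).$$
The right side is positive for all large $s$, whatever the state of the switching process. Lemma 3, the strong Markov property and Fatou's lemma give $\Lambda_0>0$ for the original initial data.

Now (18) is (2). By (17) and (18), the conditional law of $\tilde v(T)$ converges weakly to the law with density $h_\eta$. In particular, the conditional probability that $u(T)$ lies in the linear zone at zero tends to one. There $\tilde v=v$, which completes the proof. □

## 5. Conclusion

Under the conditions of Theorem 1, the procedure passes through a root in finite time with probability one, and for $r>0$
$$\mathbf E\tau^r<\infty\quad\Longleftrightarrow\quad r<\Big(ac-\frac12\Big)\min\Big(1,\frac{2c_*}c\Big).$$
The Ornstein–Uhlenbeck limit gives the correct order of the tail exactly when the repelling root is more than half as steep as the attracting one. This threshold does not depend on the gain, the series parameter or the switching process.

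At and below the threshold, the leading term comes from trajectories that are delayed near the repelling root. Below it they also change the conditional limit law, and every density $h_\eta$, $0<\eta<1$, arises in this way from a deterministic start. Gains with $ac\le1/2$, multiple (non-simple) roots and multidimensional procedures are not covered here.
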